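\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{define}[theorem]{Definition}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\He}{Sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{State-feedback control of LPV systems with Poissonian parameter jumps: exact conditions and design from random parameter samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For LPV systems whose parameters jump in a Poissonian way within a compact set, Briat gave a sufficient condition for state-feedback stabilization with $L_2$-gain $\gamma$ in the form of an infinite-dimensional LMI. We consider continuous system matrices, jump rates of finite rank (for instance polynomial ones) and levels $\gamma$ above the norm of the feedthrough. We show that the condition is also necessary, even against arbitrary causal controllers, and that it can be replaced by a finite LMI built on $O(\chi^2\log(2\chi)\log(3n/\delta))$ random parameter values. Here $n$ is the order of the system and $\chi$ is the inverse of a normalized feasibility margin. The number of parameters and the geometry of their range enter only through $\chi$. With probability $1-\delta$, the resulting gain-scheduled controller is valid for all parameter values. A family of polynomial examples shows that, among methods that know the jump distribution only through independent samples, this number is optimal in the worst case up to a factor of order $\log\chi$.
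\end{abstract}

\section{Introduction}

A linear parameter-varying (LPV) system is a linear system whose matrices depend on a measured parameter, and what gain-scheduling can achieve depends on how this parameter moves. Briat \cite{Briat} studied the case where it rests for an exponentially distributed time and then jumps to a random point of a compact set $\cP\subset\mathbb{R}^N$. His main result \cite[Theorem 7]{Briat} is a sufficient condition for mean-square stabilization with a prescribed $L_2$-gain. It is an LMI indexed by $\cP\times\cP$, to be solved by sum of squares programming. He asked whether his analysis conditions are necessary. He also pointed out that the programs may quickly become intractable as the number of parameters grows or as $\cP$ becomes more complicated, and that no alternative was available.

Zakwan obtained sufficient conditions of the same kind for output feedback \cite{Zakwan20} and for systems with delays \cite{Zakwan21}. Exact conditions are classical when there are finitely or countably many modes; see e.g. \cite{Pan,Li,Todorov,Costa}. In discrete time, stability criteria and bounded real lemmas are known for modes in a Borel space \cite{Xiao24}, as is a gridding method that gives finitely many sufficient LMIs \cite{Xiao25}. The size of a grid, however, is exponential in $N$. The scenario approach \cite{Calafiore} avoids this growth but leaves a small set of parameters on which the constraints may fail, and in our setting such a set can destroy stability. The finite-sample results of \cite{Schuurmans,Sattar} concern finitely many modes.

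The purpose of this paper is to replace the condition of \cite{Briat} by a finite one while keeping a guarantee on the whole of $\cP$. We allow continuous system matrices and jump rates of finite rank, which includes the polynomial setting of \cite{Briat}, and we take $\gamma$ larger than the norm of the feedthrough.

There are three contributions. The first is that the LMI of \cite{Briat} has a polynomial solution as soon as some causal controller achieves the level $\gamma$ (Theorem \ref{th:exact}). The second and main one is Theorem \ref{th:main}. One draws $k$ parameter values, solves the design LMI of a Markov jump system with these $k$ modes, and extends the solution to any other value by solving one Riccati equation of order $n$. If the original problem is feasible with normalized margin $1/\chi$, then
\[
k=O\big(\chi^2\min\{\log(2\chi)\log(3n/\delta),\ n/\delta\}\big)
\]
values give a valid controller with probability $1-\delta$. Without this assumption, the same guarantee follows from a test that involves only uncoupled Riccati equations, one for each parameter value. The third contribution is a lower bound of order $\chi^2\log(n/\delta)$, for large $\chi$ and small $\delta$, for all methods that know the jump distribution only through independent samples (Theorem \ref{th:lower}).

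Several ingredients come from elsewhere. The proof of necessity adapts the Riccati argument for finitely many modes \cite{Pan}. Solving a dynamic program on random states and extending its solution by the same equation is an idea of Rust \cite{Rust}, whose analysis relies on a discount factor that is absent here. We rely instead on algorithmic stability \cite{Bousquet02}, and our concentration lemma is a matrix version of arguments in \cite{FV18,FV19,BKZ}. The new step is to show that the sampled design is stable in this sense. Its feasible set has a least element, and it is convex jointly in the inverse of the Lyapunov matrix and the inverse of the margin. Together, these facts imply that changing one sample moves the solution by a relative amount $O(\chi/k)$, uniformly on $\cP$.

\medskip\noindent\textbf{Outline.} Section \ref{sec:prel} describes the setting. Section \ref{sec:stab} studies the underlying Riccati inequality and proves exactness. The sampled design is the subject of Section \ref{sec:stabz}, and its use is discussed in Section \ref{sec:comp}. Section \ref{sec:ex} contains the examples that give the lower bound.

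\medskip\noindent\textbf{Notations.} We write $\mathbb{S}^n$ and $\mathbb{S}^n_{\succ0}$ for the symmetric and the positive definite matrices of order $n$, $\preceq$ for the semidefinite order, and $\He[A]=A+A^T$. Inequalities between functions are pointwise. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\otimes$ is the Kronecker product.

\section{Preliminaries}\label{sec:prel}

The system under study is
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x&=A(\rho)x+B(\rho)u+E(\rho)w,\qquad x(0)=x_0,\\
z&=C(\rho)x+D(\rho)u+F(\rho)w,
\end{aligned}
\end{equation}
with $x\in\mathbb{R}^n$, $u\in\mathbb{R}^m$, $w\in\mathbb{R}^p$ and $z\in\mathbb{R}^q$. The following assumptions hold throughout. The matrices are continuous on a compact set $\cP\subset\mathbb{R}^N$. The parameter $\rho(t)$ is a Markov jump process on $\cP$ with transition rates $\lambda(\rho,\theta)\nu(d\theta)$, where $\nu$ is a probability measure and
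\begin{equation}\label{eq:kernel}
\lambda(\rho,\theta)=a(\rho)^Tb(\theta)\ge0,\qquad \|a(\rho)\|\le\Lambda,\qquad\|b(\theta)\|\le1,
\end{equation}
for some continuous $a,b:\cP\to\mathbb{R}^{n_\lambda}$. Finally, $\gamma>\max_\rho\|F(\rho)\|$.

The condition of \cite{Briat} already forces the last inequality. Every nonnegative polynomial $\lambda$ has the form \eqref{eq:kernel}. The model of \cite{Briat} is recovered by taking for $\nu$ the normalized Lebesgue measure and absorbing the volume of $\cP$ into $\lambda$. For a constant rate, as in all the examples of \cite{Briat}, $\Lambda$ is simply the jump intensity.

Signals are progressively measurable for the filtration of $\rho$, and $\|w\|_{L_2}^2=\int_0^\infty\E\|w(t)\|^2dt$. Mean-square exponential stability with rate $\alpha$ means that $\E\|x(t)\|^2\le\beta e^{-2\alpha t}\|x_0\|^2$ when $w\equiv0$, with $\beta$ independent of $x_0$ and $\rho(0)$.

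\begin{define}
A causal controller assigns to each initial condition a measurable map from the paths of $(\rho,w)$ to those of $u$, such that $u$ on $[0,t]$ is determined by $(\rho,w)$ on $[0,t]$. It achieves the level $\gamma$ if there are $c,s>0$ such that
\begin{equation}\label{eq:level}
\|z\|_{L_2}^2+s\big(\|x\|_{L_2}^2+\|u\|_{L_2}^2+\|w\|_{L_2}^2\big)\le\gamma^2\|w\|_{L_2}^2+c\|x_0\|^2
\end{equation}
for all $x_0$, all $\rho(0)\in\cP$ and all $w\in L_2$.
\end{define}

This class contains well-posed nonlinear and dynamic state-feedback laws that use the whole history of the parameter. Inequality \eqref{eq:level} implies that the $L_2$-gain is less than $\gamma$. Conversely, let a bounded gain $u=K(\rho)x$ give mean-square exponential stability and an $L_2$-gain less than $\gamma$, uniformly in $\rho(0)$. By variation of constants and the Markov property, the linear map $(x_0,w)\mapsto x\in L_2$ is then bounded, and \eqref{eq:level} follows.

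Fix $\eps>0$. For $P\in\mathbb{S}^n$, with the system matrices evaluated at $\rho$, let
\[
h_\rho(P;x,u,w)=2x^TP(Ax+Bu+Ew)+\|Cx+Du+Fw\|^2+\eps\|u\|^2-\gamma^2\|w\|^2
\]
and
\[
J=\begin{bmatrix}D^TD+\eps I&D^TF\\F^TD&F^TF-\gamma^2I\end{bmatrix},\qquad
G=\begin{bmatrix}B^TP+D^TC\\E^TP+F^TC\end{bmatrix}.
\]
The diagonal blocks of $J$ are positive and negative definite, so $J$ is invertible. Define
\[
\col(K_\rho(P),W_\rho(P))=-J^{-1}G,\qquad \cR_\rho(P)=\He[PA]+C^TC-G^TJ^{-1}G.
\]
With $v=u-K_\rho(P)x$ and $e=w-W_\rho(P)x$, completing the square gives
\begin{equation}\label{eq:square}
h_\rho(P;x,u,w)=x^T\cR_\rho(P)x+\col(v,e)^TJ\col(v,e).
\end{equation}
Hence $x^T\cR_\rho(P)x=\min_u\max_wh_\rho(P;x,u,w)$, with the minimum at $u=K_\rho(P)x$. In particular $\cR_\rho(0)\succeq0$.

For a probability measure $\pi$ on $\cP$ and a bounded Borel function $P:\cP\to\mathbb{S}^n$, let
\[
\cT_\pi(P)(\rho)=\cR_\rho(P(\rho))+\int_\cP\lambda(\rho,\theta)[P(\theta)-P(\rho)]\pi(d\theta),\qquad
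\bar\lambda_\pi(\rho)=\int_\cP\lambda(\rho,\theta)\pi(d\theta).
\]
For $s>0$, we denote by $\cC(\pi,s)$ the set of bounded Borel functions $P:\cP\to\mathbb{S}^n_{\succ0}$ such that $\cT_\pi(P)+sI\preceq0$, and we call $s$ the margin.

Let $P$ depend also on $t$ in a continuously differentiable way, and let $V(t)=x(t)^TP(t,\rho(t))x(t)$. For square integrable inputs, Dynkin's formula and \eqref{eq:square} give
\begin{multline}\label{eq:dynkin}
\E V(T)+\E\int_0^T\big(\|z\|^2+\eps\|u\|^2-\gamma^2\|w\|^2\big)dt\\
=V(0)+\E\int_0^T\big(x^T[\partial_tP+\cT_\nu(P)]x+\col(v,e)^TJ\col(v,e)\big)dt.
\end{multline}

\section{Stability analysis and $L_2$-performance}\label{sec:stab}

We first describe the sets $\cC(\pi,s)$ and then relate them to the control problem.

\subsection{Least solutions and convexity}

It is convenient to consider the slightly more general operators
\[
\cT(P)(\rho)=\cR_\rho(P(\rho))-c(\rho)P(\rho)+\int P(\theta)\,\omega(\rho,d\theta)+M(\rho),
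\]
acting on functions on a Borel subset of $\cP$. Here the scalar $c$ and the matrix $M\succeq0$ are bounded and Borel, and $\omega$ is a nonnegative kernel of bounded mass. The sets $\cC(\cT,s)$ are defined as before. The first lemma is the usual Riccati comparison argument.

\begin{lemma}\label{lem:least}
Let $\Pi$ be the maximal forward solution of
\begin{equation}\label{eq:flow}
\dot\Pi=\cT(\Pi)+sI,\qquad\Pi(0)=0,
\end{equation}
in the Banach space of bounded Borel functions. Then $\Pi$ is increasing in $t$, and it is bounded if and only if $\cC(\cT,s)\neq\emptyset$. In that case it converges pointwise to the least element $P$ of $\cC(\cT,s)$, and $\cT(P)+sI=0$.
\end{lemma}

\begin{proof}
Consider a linear equation
\[
\dot Y=\He[YH]+\int Y(t,\theta)\,\omega(\rho,d\theta)+Y_1,\qquad Y(0)\succeq0,\quad Y_1\succeq0,
\]
where $H$ is continuous in $t$ with values in the bounded Borel functions. Let $\Phi(t,\rho)$ solve $\dot\Phi=\Phi H$, $\Phi(0)=I$. After variation of constants, every term of the Picard series is positive semidefinite. Hence $Y(t)\succeq\Phi^TY(0)\Phi$.

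The map $\cR_\rho$ is quadratic, and $P\Xi P-P'\Xi P'=\He[(P-P')\Xi(P+P')/2]$ for symmetric matrices. Therefore $Y=\dot\Pi$ solves such an equation, with $Y_1=0$ and $Y(0)\succeq sI$, and so $\dot\Pi\succ0$. If $P'\in\cC(\cT,s)$, then $Y=P'-\Pi$ also solves one, with $Y_1=-\cT(P')-sI$, and so $\Pi\preceq P'$.

If $\Pi$ is bounded, it exists for all $t$ and increases to a bounded Borel function $P\succ0$. By dominated convergence, $\dot\Pi(t,\rho)$ tends to $\cT(P)(\rho)+sI$. This limit vanishes because $\Pi$ is bounded.
\end{proof}

The next lemma says that a little more margin can be obtained at the price of a small increase of the solution.

\begin{lemma}\label{lem:mean}
Let $P_0\in\cC(\cT,s)$, $P_1\in\cC(\cT,2s)$ and $t\in[0,1]$. Then
\[
P_t:=\big((1-t)P_0^{-1}+tP_1^{-1}\big)^{-1}\in\cC(\cT,s+st/2)\quad\text{and}\quad P_t\preceq(1-t)P_0+tP_1.
\]
\end{lemma}

\begin{proof}
The second claim is the matrix convexity of the inverse. For the first, let $Q=P^{-1}$ and write $x=Q(\rho)\xi$. The inequality $\cT(P)(\rho)+I/\sigma\preceq0$ means that, for each $\xi$, there is a $u$ such that, for all $w$,
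\begin{multline*}
2\xi^T(Ax+Bu+Ew)+\|Cx+Du+Fw\|^2+\eps\|u\|^2-\gamma^2\|w\|^2-c(\rho)\xi^Tx\\
+\int x^TQ(\theta)^{-1}x\,\omega(\rho,d\theta)+x^TM(\rho)x+\frac{\|x\|^2}{\sigma}\le0.
\end{multline*}
For fixed $(\xi,w)$, the vector $x$ is linear in $Q$, and the left-hand side is jointly convex in $(Q(\cdot),u,\sigma)$. We average the triples associated with $P_0$ and $P_1$, for which $\sigma=1/s$ and $\sigma=1/(2s)$. This shows that $P_t$ has margin $s/(1-t/2)\ge s+st/2$.
\end{proof}

\begin{lemma}\label{lem:frozen}
Let $P$ be the least element of $\cC(\pi,s)$. For each $\rho$, the matrix $P(\rho)$ is the least $X\succ0$ such that
\begin{equation}\label{eq:frozen}
\cR_\rho(X)+\int_\cP\lambda(\rho,\theta)[P(\theta)-X]\pi(d\theta)+sI\preceq0.
\end{equation}
If $\cC(\pi,2s)\neq\emptyset$, then $P$ is continuous.
\end{lemma}

\begin{proof}
Let $\cT^\circ$ be the operator with $c=\bar\lambda_\pi$, $\omega=0$ and $M(\rho)=\int\lambda(\rho,\theta)P(\theta)\pi(d\theta)$. Then $P\in\cC(\cT^\circ,s)$. Equation \eqref{eq:flow} for $\cT^\circ$ does not couple different values of $\rho$, so the least element $P^\circ$ of $\cC(\cT^\circ,s)$ is pointwise the least solution of \eqref{eq:frozen}. From $P^\circ\preceq P$ we get $P^\circ\in\cC(\pi,s)$, and thus $P^\circ=P$.

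Now let $P_1\in\cC(\pi,2s)$ with $P_1\preceq\bar pI$. Since $P\preceq P_1$, we have $P_1\in\cC(\cT^\circ,2s)$. Fix $t\in(0,1]$ and apply Lemma \ref{lem:mean} to $\cT^\circ$ with $P_0=P$. At $X=P_t(\rho)$, the left-hand side of \eqref{eq:frozen} is at most $-(st/2)I$. By \eqref{eq:kernel}, this left-hand side is uniformly continuous in $(\rho,X)$ for $0\preceq X\preceq\bar pI$. So $P_t(\rho)$ solves \eqref{eq:frozen} at $\rho'$ whenever $\|\rho-\rho'\|$ is below a threshold that does not depend on $\rho$. Then $P(\rho')\preceq P_t(\rho)\preceq P(\rho)+t\bar pI$, and the roles of $\rho$ and $\rho'$ can be exchanged.
\end{proof}

\subsection{Exactness of the design conditions}

\begin{proposition}\label{prop:verif}
Let $P\in\cC(\nu,s)$ with $P\preceq\bar pI$. Then $u=K_\rho(P(\rho))x$ achieves the level $\gamma$, and the closed loop is mean-square exponentially stable with rate $s/(2\bar p)$.
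\end{proposition}

\begin{proof}
Here $v=0$, so the integrand on the right of \eqref{eq:dynkin} is at most $-s\|x\|^2-e^T(\gamma^2I-F^TF)e$. Since $W_\rho(P(\rho))$ is bounded, this is at most $-s'(\|x\|^2+\|w\|^2)$ for some $s'>0$, and \eqref{eq:level} follows. For $w\equiv0$ we obtain $\frac{d}{dt}\E V\le-(s/\bar p)\E V$.

It remains to bound $P$ from below. Let $y$ be a unit eigenvector of $P(\rho)$ with eigenvalue $\mu$. As $\cR_\rho(0)\succeq0$, the inequality $y^T\cT_\nu(P)(\rho)y\le-s$ gives $s\le c(\mu+\mu^2)$, with $c$ independent of $\rho$. Thus $\mu$ is bounded away from zero.
\end{proof}

Statement (c) below is the condition of \cite[Theorem 7]{Briat} in our normalization. The last diagonal block is printed there with $P(\theta)$, whereas the Schur complement used in its proof gives $Q(\theta)$.

\begin{theorem}\label{th:exact}
Under the assumptions of Section \ref{sec:prel}, the following statements are equivalent.
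\begin{enumerate}
\item[(a)] Some causal controller achieves the level $\gamma$.
\item[(b)] There are $\eps,s>0$ such that $\cC(\nu,s)\ne\emptyset$.
\item[(c)] There are polynomial matrices $Q:\cP\to\mathbb{S}^n_{\succ0}$, $U:\cP\to\mathbb{R}^{m\times n}$ and $Z:\cP\times\cP\to\mathbb{S}^n$ such that $\int Z(\rho,\theta)\nu(d\theta)=0$ and
\begin{equation}\label{eq:briat}
\begin{bmatrix}
\He[AQ+BU]-\bar\lambda_\nu Q+Z(\rho,\theta)&E&(CQ+DU)^T&\lambda(\rho,\theta)^{1/2}Q\\
\star&-\gamma^2I&F^T&0\\
\star&\star&-I&0\\
\star&\star&\star&-Q(\theta)
\end{bmatrix}\prec0
\end{equation}
for all $\rho,\theta\in\cP$, where the omitted argument is $\rho$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Take $c,s$ from \eqref{eq:level} and set $\eps=s$. Let $\Pi$ solve \eqref{eq:flow} for $\cT_\nu$ on $[0,T]$. By Lemma \ref{lem:least}, it is enough to show that $\Pi(T)\preceq cI$. If $w$ vanishes after $T$, then \eqref{eq:level} and \eqref{eq:dynkin} with $P(t)=\Pi(T-t)$ give
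\begin{equation}\label{eq:game}
c\|x_0\|^2\ge x_0^T\Pi(T,\rho(0))x_0+\E\int_0^T\Big(\frac s2\|v\|^2-c_1\|e\|^2\Big)dt
\end{equation}
for some constant $c_1$. Write $K_t,W_t$ for the two gains evaluated at $\rho(t)$ and $\Pi(T-t,\rho(t))$. For $\tau>0$, choose $w(t)=W_tx(\tau\lfloor t/\tau\rfloor)$ on $[0,T)$. By causality, this defines $w$ one interval at a time. Applying \eqref{eq:level} to its successive truncations shows that $w\in L_2$. We have
\[
\dot x=(A+BK_t)x+Bv+EW_tx(\tau\lfloor t/\tau\rfloor),\qquad e=W_t\big[x(\tau\lfloor t/\tau\rfloor)-x(t)\big].
\]
By Gronwall's inequality, along every path,
\[
\int_0^T\|e\|^2dt\le c_2\tau^2\int_0^T\|\dot x\|^2dt\le c_3\tau^2\Big(\|x_0\|^2+\int_0^T\|v\|^2dt\Big),
\]
with deterministic constants independent of $\tau$. For small $\tau$, the last term of \eqref{eq:game} is therefore at least $-c_1c_3\tau^2\|x_0\|^2$. Letting $\tau\to0$ proves the claim.

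(b)$\Rightarrow$(c). By Lemma \ref{lem:frozen}, the least element $P$ of $\cC(\nu,s/2)$ is continuous. With $K=K_\rho(P(\rho))$, identity \eqref{eq:square} gives
\begin{equation}\label{eq:closed}
h_\rho(P(\rho);x,Kx,w)+\int_\cP\lambda(\rho,\theta)x^T[P(\theta)-P(\rho)]x\,\nu(d\theta)<0
\end{equation}
for all $(x,w)\neq0$, and this remains true with $\eps=0$. Set $Q=P^{-1}$, $U=KQ$ and
\[
Z(\rho,\theta)=Q(\rho)\Big[\int_\cP\lambda(\rho,\theta')P(\theta')\nu(d\theta')-\lambda(\rho,\theta)P(\theta)\Big]Q(\rho).
\]
After Schur complements and the substitution $x=Q(\rho)\xi$, \eqref{eq:briat} is exactly \eqref{eq:closed} with $\eps=0$. Since $\cP\times\cP$ is compact, \eqref{eq:briat} is preserved under small uniform perturbations. We approximate $Q,U,Z$ by polynomials, in the spirit of \cite{Bliman}. We then subtract from the approximation of $Z$ its $\nu$-average in $\theta$, which is a small polynomial in $\rho$.

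(c)$\Rightarrow$(b). This is the argument of \cite{Briat}. Taking Schur complements in \eqref{eq:briat} and integrating in $\theta$ gives \eqref{eq:closed} with $\eps=0$, $P=Q^{-1}$ and $K=UP$. By compactness, for small $\eps,s>0$ the left-hand side of \eqref{eq:closed} is at most $-s\|x\|^2$. Hence $P\in\cC(\nu,s)$.
\end{proof}

Neither memory nor nonlinearity can thus improve on the controllers of \cite{Briat}. With $B=0$ and $D=0$, \eqref{eq:closed} shows that the Bounded Real Lemma \cite[Theorem 6]{Briat} is also necessary for mean-square exponentially stable systems, the gain being taken uniformly in $\rho(0)$.

\section{Stabilization with $L_2$-performance from samples}\label{sec:stabz}

We now replace $\nu$ by the empirical measure $\pi_S$ of a sample $S=(\theta_1,\ldots,\theta_k)\in\cP^k$. Throughout this section, $\eps,\eta,\bar p>0$ and $\delta\in(0,1)$ are fixed, and
\[
\chi=\max\{1,\Lambda\bar p/\eta\}.
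\]
The size of the sample will be required to satisfy
\begin{equation}\label{eq:k}
k\ge4096\,\chi^2\min\big\{\log_2(2\chi)\lceil\ln(3n/\delta)\rceil,\ n/\delta\big\}.
\end{equation}
Two samples are called neighbors if they differ in at most one entry.

\subsection{The design procedure}

The procedure is given in Box 1. A subscript $i$ on a system matrix means evaluation at $\theta_i$, and repeated points share the same variables. We say that the procedure \emph{succeeds at margin $s$} if (S1) has a maximizer, \eqref{eq:are} has a positive definite solution for every $\rho\in\cP$, and $P_{S,s}\preceq\bar pI$.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{Box 1: Sampled design at margin $s$}

\medskip
Let $\lambda_{ij}=\lambda(\theta_i,\theta_j)/k$ and $\Gamma_i=[\lambda_{i1}^{1/2}\ \cdots\ \lambda_{ik}^{1/2}]$.

\medskip
(S1) Maximize $\sum_i\tr Q_i$ over $Q_i\in\mathbb{S}^n_{\succ0}$ and $U_i\in\mathbb{R}^{m\times n}$ subject to
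\[
\begin{bmatrix}
\He[A_iQ_i+B_iU_i]-\sum_j\lambda_{ij}Q_i&E_i&H_i^T&\Gamma_i\otimes Q_i\\
\star&-\gamma^2I&\tilde F_i^T&0\\
\star&\star&-I&0\\
\star&\star&\star&-\diag(Q_1,\ldots,Q_k)
\end{bmatrix}\preceq0
\]
for $i=1,\ldots,k$, where $H_i=\col(C_iQ_i+D_iU_i,\sqrt\eps U_i,\sqrt sQ_i)$ and $\tilde F_i=\col(F_i,0,0)$.

\medskip
(S2) For $\rho\in\cP$, let $P_{S,s}(\rho)$ be the least solution $X\succ0$ of
\begin{equation}\label{eq:are}
\cR_\rho(X)+\frac1k\sum_{j=1}^k\lambda(\rho,\theta_j)\big[Q_j^{-1}-X\big]+sI=0.
\end{equation}
}}
\end{center}

\begin{lemma}\label{lem:box}
The procedure succeeds at margin $s$ if and only if $\cC(\pi_S,s)$ contains a function bounded by $\bar pI$. In that case $P_{S,s}$ is the least element of $\cC(\pi_S,s)$.
\end{lemma}

\begin{proof}
By Schur complements and \eqref{eq:square}, the matrices $Q_i$ are feasible in (S1), for some $U_i$, if and only if the function $\theta_i\mapsto Q_i^{-1}$ satisfies $\cT_{\pi_S}(\cdot)+sI\preceq0$ at the sample points.

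Suppose that the least element $P$ of $\cC(\pi_S,s)$ exists and is bounded by $\bar pI$. The restriction of \eqref{eq:flow} to the sample points is a closed system. By Lemma \ref{lem:least} on this finite set, $Q_i=P(\theta_i)^{-1}$ is the greatest feasible family, and hence the only one that maximizes the trace. Lemmas \ref{lem:least} and \ref{lem:frozen} then give $P_{S,s}=P$.

Conversely, suppose that the procedure succeeds. By Lemma \ref{lem:least} applied to \eqref{eq:are}, $P_{S,s}$ is Borel and lies below every positive definite solution of the corresponding inequality. The matrix $Q_i^{-1}$ is such a solution at $\rho=\theta_i$. Thus $P_{S,s}(\theta_i)\preceq Q_i^{-1}$, and \eqref{eq:are} yields $P_{S,s}\in\cC(\pi_S,s)$.
\end{proof}

\subsection{Averages of sample-dependent functions}

The function $P_{S,s}$ depends on the sample, so the law of large numbers does not apply to it directly. For a random matrix $X$ with $n$ columns and $\ell\ge2$, let
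\[
\cN_\ell(X)=\Big(\frac1n\E\tr\big[(X^TX)^{\ell/2}\big]\Big)^{1/\ell}.
\]
This is a norm, with $\cN_\ell(X)\le\sup\|X\|$ and $\Prob[\|X\|>y]\le n(\cN_\ell(X)/y)^\ell$. We use the following inequality of Ricard and Xu \cite{Ricard}, in the form given in \cite[Proposition 4.3]{Huang}: if $\E[Y|X]=0$, then $\cN_\ell(X+Y)^2\le\cN_\ell(X)^2+(\ell-1)\cN_\ell(Y)^2$. For martingale differences $X_j$, it gives
\begin{equation}\label{eq:mart}
\cN_\ell\Big(\sum_jX_j\Big)^2\le\ell\sum_j\cN_\ell(X_j)^2.
\end{equation}
We write $\Delta_S(f)=\int f\,d\pi_S-\int f\,d\nu$.

\begin{lemma}\label{lem:conc}
Let $(S,\theta)\mapsto f_S(\theta)$ be a Borel function with values in the matrices with $n$ columns. Assume that $\|f_S(\theta)\|\le1$ and that $\|f_S(\theta)-f_{S'}(\theta)\|\le\beta:=6\chi/k$ for all $\theta$ and all neighbors $S,S'$. If the $\theta_i$ are independent with law $\nu$ and \eqref{eq:k} holds, then
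\[
\Prob\big[\|\Delta_S(f_S)\|>1/(4\chi)\big]\le\delta/3.
\]
\end{lemma}

\begin{proof}
Let $g_S=f_S-\int f_S\,d\nu$, so that $k\Delta_S(f_S)=\sum_ig_S(\theta_i)$. This function is bounded by $2$ and changes by at most $2\beta$ between neighbors. For $\mathcal I\subseteq\{1,\ldots,k\}$, let $g^{\mathcal I}(\theta)$ be obtained from $g_S(\theta)$ by integrating out the entries of $S$ indexed by $\mathcal I$, with the argument $\theta$ held fixed. It has zero $\nu$-mean in $\theta$. We treat the two terms of the minimum in \eqref{eq:k} in turn.

For the first, we follow the nested partitions of \cite{BKZ}. Let $\ell=\lceil\ln(3n/\delta)\rceil\ge2$, $y=k/\ell$ and $L=\lceil\log_2y\rceil$. Halve $\{1,\ldots,k\}$ as evenly as possible, then halve each part, and so on, $L$ times. The final blocks have at most $\ell$ elements. If $\mathcal I_0\supset\cdots\supset\mathcal I_L$ are the blocks that contain $i$, then
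\[
g_S(\theta_i)=g^{\mathcal I_0}(\theta_i)+\sum_{l=1}^L\big(g^{\mathcal I_l}-g^{\mathcal I_{l-1}}\big)(\theta_i)+\big(g_S-g^{\mathcal I_L}\big)(\theta_i).
\]
The first terms are independent and centered, so by \eqref{eq:mart} their sum over $i$ has norm $\cN_\ell$ at most $2\sqrt{\ell k}$. The last terms are each bounded by $2\beta\ell$.

Now let a block $\mathcal J$ be split into $\mathcal I$ and $\mathcal I'$. For fixed $\theta$, revealing the entries of $\mathcal I'$ one by one writes $(g^{\mathcal I}-g^{\mathcal J})(\theta)$ as a sum of $|\mathcal I'|$ martingale differences bounded by $2\beta$. Its norm $\cN_\ell$ is thus at most $2\beta\sqrt{\ell|\mathcal I'|}$. The function $g^{\mathcal I}-g^{\mathcal J}$ depends only on the entries outside $\mathcal I$. Hence the same bound holds at $\theta=\theta_i$ for $i\in\mathcal I$, and these terms are independent and centered conditionally on the entries outside $\mathcal I$. A second use of \eqref{eq:mart} gives
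\[
\cN_\ell\Big(\sum_{i\in\mathcal I}\big(g^{\mathcal I}-g^{\mathcal J}\big)(\theta_i)\Big)\le2\beta\ell\sqrt{|\mathcal I||\mathcal I'|}\le\beta\ell|\mathcal J|.
\]
Each level therefore contributes at most $2\beta\ell k$, and
\[
\cN_\ell(\Delta_S(f_S))\le2\sqrt{\ell/k}+2\beta\ell(L+1)\le\frac2{\sqrt y}+\frac{12\chi\log_2(4y)}{y}.
\]
The right-hand side is decreasing for $y\ge1$. At $y=4096\chi^2\log_2(2\chi)$ we have $\log_2(4y)\le14\log_2(2\chi)$, so it is at most $(1/32+168/4096)/\chi<1/(4\mathrm e\chi)$. The probability to be bounded is then at most $n\mathrm e^{-\ell}\le\delta/3$.

For the second term, we follow the second moment argument of \cite{FV18,BKZ}. Let $X_i=g^{\{i\}}(\theta_i)$, so that $\|X_i-g_S(\theta_i)\|\le2\beta$, and let $\E_j$ denote integration in $\theta_j$. Since $\E_iX_i=0$, for $i\ne j$ we have
\[
\E\tr(X_i^TX_j)=\E\tr\big[(X_i-\E_jX_i)^T(X_j-\E_iX_j)\big]\le4n\beta^2.
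\]
If $k\ge4096\chi^2n/\delta$, this gives $\cN_2(\Delta_S(f_S))\le2/\sqrt k+4\beta\le3/\sqrt k$. The probability is then at most $144n\chi^2/k\le\delta/3$.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{th:main}
Under the assumptions of Section \ref{sec:prel}, let $\theta_1,\ldots,\theta_k$ be independent with law $\nu$, where $k$ satisfies \eqref{eq:k}. With probability at least $1-\delta$, both of the following implications hold.
\begin{enumerate}
\item[(i)] If the procedure succeeds at margin $3\eta$, then it succeeds at margin $\eta$, and the gain
\[
K(\rho)=K_\rho(P_{S,\eta}(\rho))
\]
is continuous on $\cP$. Applied to the original system, $u=K(\rho)x$ achieves the level $\gamma$ and gives mean-square exponential stability with rate $\eta/(4\bar p)$.
\item[(ii)] If $\cC(\nu,4\eta)$ contains a function bounded by $\bar pI$, then the procedure succeeds at margin $3\eta$.
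\end{enumerate}
Moreover, the hypothesis of (ii) holds for some $\eps,\eta,\bar p$ if and only if some causal controller achieves the level $\gamma$.
\end{theorem}

\begin{proof}
The last statement is Theorem \ref{th:exact}. We prove the rest in three steps.

\emph{Step 1: changing one sample.} Let $s^*(S)$ be the supremum of the margins at which the procedure succeeds, with $\sup\emptyset=0$. By Lemma \ref{lem:box}, it succeeds at every margin below $s^*(S)$. Set $\vartheta=2\chi/k\le1/2$. For neighbors $S,S'$ and $0\preceq P\preceq\bar pI$, we have
\begin{equation}\label{eq:one}
\|\cT_{\pi_S}(P)(\rho)-\cT_{\pi_{S'}}(P)(\rho)\|\le2\Lambda\bar p/k\le\vartheta\eta.
\end{equation}
Hence $|s^*(S)-s^*(S')|\le\vartheta\eta$.

Assume that $s^*(S)$ and $s^*(S')$ both exceed $2\eta$. We apply Lemma \ref{lem:mean} to $P_0=P_{S,\eta}$ and $P_1=P_{S,2\eta}$ with $t=2\vartheta$. It gives $P_t\in\cC(\pi_S,\eta+\vartheta\eta)$ and $P_t\preceq\bar pI$. By \eqref{eq:one}, $P_t\in\cC(\pi_{S'},\eta)$. Since $P_{S',\eta}$ is the least element of that set,
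\[
P_{S',\eta}\preceq P_t\preceq P_{S,\eta}+2\vartheta\bar pI.
\]
Exchanging $S$ and $S'$, we obtain
\begin{equation}\label{eq:stable}
\sup_{\rho\in\cP}\|P_{S,\eta}(\rho)-P_{S',\eta}(\rho)\|\le2\vartheta\bar p.
\end{equation}

\emph{Step 2: extension to all samples.} Define
\[
\varphi(S)=\min\{1,\max\{0,s^*(S)/\eta-2\}\},\qquad f_S(\theta)=\varphi(S)\,b(\theta)\otimes P_{S,\eta}(\theta)/\bar p,
\]
with $f_S=0$ when $\varphi(S)=0$. Then $\|f_S(\theta)\|\le1$, and $\varphi$ changes by at most $\vartheta$ between neighbors. If $\varphi$ vanishes at one of two neighbors, $f_S$ changes by at most $\vartheta$. Otherwise, by \eqref{eq:stable}, it changes by at most $3\vartheta=6\chi/k$.

This function is Borel. Indeed, for $\cT_{\pi_S}$, the values of the solution of \eqref{eq:flow} at $\theta_1,\ldots,\theta_k,\rho$ solve a finite-dimensional differential equation that depends continuously on $(S,s,\rho)$. By Lemmas \ref{lem:least} and \ref{lem:box}, the procedure fails exactly when $\|\Pi(t,\rho)\|>\bar p$ for some $(t,\rho)$, which is an open condition on $(S,s)$. So $s^*$ is Borel. On the set of success, $P_{S,\eta}(\rho)$ is a pointwise limit of continuous functions of $(S,\rho)$.

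\emph{Step 3: conclusion.} If the hypothesis of (ii) holds, fix a function $P^*$ as in that hypothesis. We apply Lemma \ref{lem:conc} to $f_S$, to $b\otimes I$ and, when it is defined, to $b\otimes P^*/\bar p$. With probability at least $1-\delta$, all the corresponding deviations have norm at most $1/(4\chi)$. We work on this event. By \eqref{eq:kernel}, for every bounded Borel $P$,
\[
\cT_{\pi_S}(P)(\rho)-\cT_\nu(P)(\rho)=(a(\rho)^T\otimes I)\big[\Delta_S(b\otimes P)-\Delta_S(b\otimes I)P(\rho)\big].
\]
For $P=P^*$, the norm of this difference is at most $\Lambda\bar p/(2\chi)\le\eta/2$ at every $\rho$. Thus $P^*\in\cC(\pi_S,3\eta)$, and (ii) follows from Lemma \ref{lem:box}.

If the procedure succeeds at margin $3\eta$, then $\varphi(S)=1$, and the same bound holds for $P=P_{S,\eta}$. Thus $P_{S,\eta}\in\cC(\nu,\eta/2)$. This function is continuous by Lemma \ref{lem:frozen} with $\pi=\pi_S$, and Proposition \ref{prop:verif} gives (i).
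\end{proof}

The probability $\delta$ refers only to the draw of the sample. Once a good sample has been drawn, there is no exceptional set of parameters. The weight $\eps$, which serves to include singular problems such as $D=0$, does not appear in \eqref{eq:k}, and neither do the norms of the system matrices or their regularity.

\section{Computational considerations}\label{sec:comp}

\subsection{Size of the program}

The program (S1) has $k(n(n+1)/2+mn)$ scalar variables and $k$ LMIs of order $(k+2)n+m+p+q$. It requires only the ability to sample from $\nu$ and to evaluate the data. By comparison, a polynomial $Z$ of degree $d$ in \eqref{eq:briat} has $\binom{2N+d}{d}$ matrix coefficients, and a sum of squares relaxation also needs a semialgebraic description of $\cP$ and the moments of $\nu$. We have not optimized the constant in \eqref{eq:k}, and we make no claim about running times on small problems.

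Under the hypothesis of (ii), it is enough to solve (S1) once, with $s=\eta$, and to solve \eqref{eq:are} each time the parameter jumps. Nothing has to be checked over $\cP$. Without that hypothesis, statement (i) requires checking the uncoupled equations \eqref{eq:are} at margin $3\eta$ over all of $\cP$. Some check of this kind is unavoidable. Considering only the paths without jumps gives, for $w\equiv0$ and $\rho(0)=\rho$,
\[
\E\|x(t)\|^2\ge e^{-\bar\lambda_\nu(\rho)t}\big\|e^{(A(\rho)+B(\rho)K(\rho))t}x_0\big\|^2.
\]
A strongly unstable and uncontrollable mode, confined to a set that the sample misses, therefore makes the problem infeasible.

\subsection{Meaning of the index $\chi$}

Suppose that $\cT_\nu(P)+2\alpha P\preceq0$ and $(\bar p/\beta)I\preceq P\preceq\bar pI$, so that $P$ certifies the level $\gamma$ together with the rate $\alpha$ and the overshoot $\beta$. Then the hypothesis of (ii) holds with $\eta=\alpha\bar p/(2\beta)$, and
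\[
\chi=\max\{1,2\beta\Lambda/\alpha\}.
\]
For a constant rate, this is essentially the overshoot times the mean number of jumps per time constant. In general, John's ellipsoid theorem, applied to the convex hull of the vectors $\pm b(\theta)$, allows one to take $\Lambda\le\sqrt{n_\lambda}\max\lambda$. For strongly localized jumps, $\Lambda$ may grow quickly with $N$. This is the analogue of the limitation of Rust's method identified by Bray \cite{Bray}.

\section{Examples: a lower bound on the number of samples}\label{sec:ex}

The procedure of Box 1 uses $\nu$ only through the sample. The following examples show that no method with this property can do much better, even if it returns an adaptive controller.

\begin{theorem}\label{th:lower}
Let $n=2d$, $\chi\ge10^5$ and $0<\delta\le1/2$. There are a polynomial system \eqref{eq:sys} of order $n$ on $\cP=[-1,1]^{d+1}$, with $\lambda\equiv\Lambda=1$ and $\gamma=1$, and probability measures $\nu_v$, $v\in\{-1,1\}^d$, with polynomial densities, such that the following holds.
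\begin{enumerate}
\item[(i)] For every $v$ and every $\eps\in(0,1]$, the hypothesis of Theorem \ref{th:main}(ii) holds for $\nu_v$ with $\bar p=16$ and $\eta=16/\chi$.
\item[(ii)] Suppose that a rule, possibly randomized, maps $k$ independent draws from $\nu_v$ to a causal controller, and that for every $v$ this controller achieves the level $1$ for $\nu_v$ with probability at least $1-\delta$. Then
\[
k\ge2\cdot10^{-10}\,\chi^2\ln\frac n{16\delta}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $g=64/\chi$, define $\tau$ by $g=\tau/(6+101\tau)$, and set $c=(6+101\tau)/11$ and $\zeta=100\tau$. Then $\zeta\le700g\le1/2$ and $6/11\le c\le7/11$. Write $\rho=(r_0,\ldots,r_d)$. Under $\nu_v$ the coordinates are independent, $r_0$ is uniform, and $r_j$ has density
\[
\tfrac3{22}(4-r^2)(1+\zeta v_jr),\qquad j=1,\ldots,d.
\]
Let $\psi$ be a power of $r_0$ so high that $\int\psi^2d\nu_v\le g/32$, and let $\sigma_j^\pm=c(2\pm r_j)\ge c$. The system is
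\[
\dot x_j^\pm=\tfrac12(1-\sigma_j^\pm)x_j^\pm+\psi\,(2cw_j\pm4u_j),\quad j=1,\ldots,d,\qquad z=\col(\sqrt g\,x,u).
\]
In block $j$, we call the coordinate with sign $v_j$ fast and the other one slow. Direct integration gives
\begin{equation}\label{eq:gap}
\int\frac{d\nu_v}{\sigma_j^\pm}=\frac{6\mp\zeta v_j}{11c}=\begin{cases}1-201g&\text{for the fast coordinate,}\\1-g&\text{for the slow coordinate.}\end{cases}
\end{equation}
The idea is that the controller has to steer the effect of the disturbance into the fast coordinate, and so has to know $v$.

\emph{Step 1: proof of (i).} Let $\Sigma=\diag(\sigma_j^\pm)$. Let $M$ be diagonal, with entries $1/100$ on the fast coordinates and $4$ on the slow ones. Set
\[
P=(1-\psi^2/2)^{-1}M\Sigma^{-1}\preceq16I.
\]
From $(1-\psi^2/2)^{-1}\le1+\psi^2$, independence and \eqref{eq:gap}, we get $\int P\,d\nu_v+2gI\preceq M$. Since $\eps\le1$, it follows that
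\[
\cT_{\nu_v}(P)+gI\preceq-\Sigma P+M+P\big(EE^T-\tfrac12BB^T\big)P.
\]
We multiply the right-hand side by $Q=P^{-1}$ on both sides and use $-\Sigma Q+MQ^2\preceq-\frac14\psi^2\Sigma^2M^{-1}$. The result is block diagonal. At a vector with fast entry $\xi$ and slow entry $\xi'$, the quadratic form of one block is at most
\[
\psi^2\big[-25c^2\xi^2+4c^2(\xi+\xi')^2-8(\xi-\xi')^2\big].
\]
This is nonpositive because $(\xi+\xi')^2\le6\xi^2+3(\xi-\xi')^2$ and $12c^2\le8$. Hence $P\in\cC(\nu_v,g)$, and $g=4\eta$.

\emph{Step 2: no controller achieves the level $1$ for two values of $v$.} Fix $v$ and $j$. Let $y$ be the slow coordinate of block $j$ and $\sigma$ its coefficient. Define $\phi=1/(1+32\psi^2)$ and $V=\phi y^2/(2\sigma)$. By \eqref{eq:gap},
\[
\bar V:=\int\frac{\phi}{2\sigma}\,d\nu_v\ge\frac{(1-g)^2}2\ge\frac12-g\ge\frac25.
\]
While $w=0$, the generator applied to $V$ equals $-\phi y^2/2\pm4\phi\psi yu_j/\sigma+\bar Vy^2$. We add $\|z\|^2\ge gy^2+u_j^2$, minimize over $u_j$, and use $\sigma\ge1/2$ and $\phi\le1$. The sum is at least
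\begin{equation}\label{eq:sub}
y^2\big(\tfrac12-\tfrac12\phi-16\phi\psi^2\big)=0.
\end{equation}

Start from $x_0=0$ and $\rho(0)=(1,0,\ldots,0)$, and let $T_1$ be the first jump time. Apply $w_j(t)=e^{(1/2-c/3)t}$ for $t<T_1$, and set $w$ to zero afterwards and in the other blocks. Before $T_1$, a given causal controller produces a deterministic trajectory $\hat x$ that does not depend on $v$. Suppose that the controller achieves the level $1$ for $\nu_v$. Then $x\in L_2$, so $\liminf_{T\to\infty}\E V(T)=0$. Dynkin's formula from $T_1$ onwards and \eqref{eq:sub} give
\[
\|w\|_{L_2}^2\ge\|z\|_{L_2}^2\ge\E V(T_1)\ge\frac25\int_0^\infty e^{-t}\hat y(t)^2dt.
\]
If it also achieves the level $1$ for some $v'$ with $v_j'=-v_j$, the same bound holds for the other coordinate of block $j$. With $Y=e^{-t/2}(\hat x_j^++\hat x_j^-)$, adding the two bounds gives $\int_0^\infty Y^2dt\le10\|w\|_{L_2}^2$. But $\dot Y=-cY+4ce^{-ct/3}$ and $Y(0)=0$, whatever the control. Thus $\int_0^\infty Y^2dt=18/c$, while $\|w\|_{L_2}^2=3/(2c)$. This is a contradiction.

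\emph{Step 3: proof of (ii).} By Step 2, the rule identifies $v$ with probability at least $1-\delta$. Draw $v$ uniformly. The $d$ coordinates then form independent testing problems, so the best possible probability of success is $(1-e_k)^d$, where $e_k$ is the least error probability for one coordinate. The two densities of $r_j$ have Hellinger affinity at least $\sqrt{1-\zeta^2}$. Le Cam's inequality $\int\min(f,f')\ge\frac12\big(\int\sqrt{ff'}\big)^2$, applied to their $k$-fold products, gives
\[
e_k\ge\tfrac14(1-\zeta^2)^k\ge\tfrac14\exp(-2k\zeta^2).
\]
From $1-\delta\le(1-e_k)^d\le1/(1+de_k)$ we get $de_k\le2\delta$. Hence $2k\zeta^2\ge\ln(n/(16\delta))$, and the claim follows from $\zeta\le44800/\chi$.
\end{proof}

For even $n$, $\delta\le1/32$ and $\chi\ge10^5$, Theorems \ref{th:main} and \ref{th:lower} determine the worst-case number of samples up to a factor of order $\log\chi$. For fixed $n$ and $\delta$, its order is exactly $\chi^2$. For fixed $\chi$, its order is exactly $\log(n/\delta)$. The lower bound does not apply to methods that use an explicit description of $\nu$, such as quadrature rules.

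\section{Future work}

We have not determined whether the factor $\log\chi$ can be removed uniformly in $n$ and $\delta$. It arises only in Lemma \ref{lem:conc}, whose scalar counterpart was recently shown to hold without the logarithm \cite{Nguyen}. Output feedback is not covered either. Our argument needs a least solution, and it is not clear what should replace it when the design conditions involve two coupled Lyapunov matrices.

\end{document}
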